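# A Square-Root Law for Relevant Information in Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the information that an observation in additive log-concave noise carries about an independent signal, using covariance matrices only. In dimension $n$ and at total signal-to-noise ratio $\rho$, this information is $O(\sqrt{n\rho}\,\ln^2(e+n/\rho))$ for every signal with finite covariance and $O(\sqrt{n\rho})$ for Gaussian signals. The order $\sqrt{n\rho}$ is attained for $\rho\le n$. The noise need not be smooth or symmetric, and its components may be dependent. For white log-concave noise, we deduce a bound on the relevant information loss of principal component analysis in terms of the discarded signal energy. If at most half of the components are kept and the discarded energy does not exceed the noise energy, no linear system with equally many outputs has a better worst-case guarantee, up to a constant per output and a polylogarithmic factor in the energy term.

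## I. Introduction

Signal processing systems are usually designed by accounting for energy, although their purpose is to preserve information. Principal component analysis (PCA) is the standard example: it drops the directions in which the signal is weak. Does a small loss of energy imply a small loss of relevant information?

For white Gaussian noise it does, by the work of Linsker [2] and Plumbley [3]. Geiger and Kubin [1] placed the question in a general theory of relevant information loss and took up non-Gaussian noise. Their bounds require the noise to be more Gaussian than the observation, in the sense of a conditional divergence. This hypothesis involves the distribution of the signal and can fail in simple models. We assume instead that the noise has a log-concave density. This class contains Gaussian, uniform, exponential, and Laplacian noise and is closed under linear filtering and independent superposition.

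The problem is then to determine how much information a weak signal can convey through such noise. Ihara's bound [4] exceeds the Gaussian formula by the divergence of the noise from Gaussianity. For log-concave noise this excess was studied in [5], [7], and by the slicing theorem [6] it is $O(n)$. It does not shrink with the signal, however. The same holds for the half bit per dimension by which a Gaussian signal may fall short of capacity [8]. Continuity bounds for entropy [9] do shrink with the signal, but they need a smooth density. To our knowledge, no earlier bound gives the correct power of the signal-to-noise ratio uniformly over log-concave noise and dimension.

We state such a bound in Section II. Section III proves it for Gaussian signals, building on the recent solution of the logarithmic Brunn–Minkowski conjecture [10] and on a thin-shell inequality [13], [14]. Section IV passes to arbitrary signals through an adaptive decomposition of the noise into nearly Gaussian pieces. We apply the result to the PCA in Section V and give lower bounds in Section VI.

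## II. The Square-Root Law

Let $X=S+N$ in $\mathbb R^n$, with $S$ and $N$ independent and with covariance matrices $C_S$ and $C_N$. Throughout, $N$ has a log-concave density $f$, and without loss of generality both vectors have zero mean. Following [1], the relevant information loss of a system with output $Y=g(X)$ is
$$L_S(X\to Y)=I(S;X|Y)=I(S;X)-I(S;Y).$$
Information is measured in nats. We write $G$ for a standard Gaussian vector independent of everything else, $\mathbf I$ for the identity matrix, and $c$ for positive universal constants that may change from line to line.

**Theorem 1 (Square-Root Law).** *Let $N$ be log-concave, let $S$ be independent of $N$ with finite covariance, and let $\rho=\operatorname{tr}(C_N^{-1}C_S)>0$. Then*
$$I(S;S+N)\le c\sqrt{n\rho}\;\ln^2\!\Big(e+\frac n\rho\Big).\tag{1}$$
*If $S$ is Gaussian, then*
$$I(S;S+N)\le c\sqrt{n\rho}.\tag{2}$$

With $\mathrm{snr}=\rho/n$, the capacity per dimension of every additive log-concave noise channel is thus at most $c\sqrt{\mathrm{snr}}\,\ln^2(e+1/\mathrm{snr})$. The case $C_S=C_N$ of (2) already implies the slicing theorem in its entropic form [5].

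The proof uses the Prékopa–Leindler inequality and the following two known facts. Tools needed only once are stated where they occur.

- **(F1)** A density proportional to $e^{-x^TTx/2}$ times a log-concave function, with $T\succ0$, has covariance $\preceq T^{-1}$ [20].
- **(F2)** If $\zeta$ is log-concave with zero mean and identity covariance, then $\operatorname{Var}(\zeta^TB\zeta)\le8\operatorname{tr}B^2$ for every symmetric $B$ ([13]; see also [14] and [15, eq. (3)]).

## III. Gaussian Signals

We measure the overlap of the noise with its translates by the Bhattacharyya coefficient
$$\mathrm{BC}(s)=\int\sqrt{f(x)f(x+s)}\,dx.$$
We also use the Cramér transform $\Lambda^*(s)=\sup_\xi\,(\xi\cdot s-\ln\mathrm Ee^{\xi\cdot N})$. The first lemma shows that a large overlap makes a Gaussian signal hard to estimate.

**Lemma 1.** *For every invertible matrix $U$,*
$$\mathrm E\big|\mathrm E[G\,|\,N+UG]\big|^2\le-8\ln\mathrm E\,\mathrm{BC}(\sqrt2\,UG).$$

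The second lemma compares translations of the noise with its exponential tilts.

**Lemma 2.** *For all $s\in\mathbb R^n$ and $0<\varepsilon<1$,*
$$\mathrm{BC}(\varepsilon s)\ge(1-\varepsilon^2)^{n}\,e^{-\Lambda^*(s)/2}.$$

The third controls the tilts by the covariance.

**Lemma 3.** *For every invertible matrix $W$,*
$$-\ln\mathrm E\,e^{-8\Lambda^*(WG)}\le32\operatorname{tr}(W^TC_N^{-1}W).$$

*Proofs.* See Appendix.

*Proof of (2).* Adding independent Gaussian noise to $S$ increases $I(S;S+N)=h(S+N)-h(N)$. We may therefore assume $S=UG$ with $U$ invertible. Put
$$\mathcal J_t=\mathrm E\big|\mathrm E[G\,|\,N+tUG]\big|^2.$$
The three lemmas, with $W=\sqrt2\,U/\varepsilon$ and $\Lambda^*\ge0$, give
$$\frac{\mathcal J_1}8\le n\ln\frac1{1-\varepsilon^2}+\frac{64\rho}{\varepsilon^2}.$$
For $\rho\le n$, the choice $\varepsilon^2=\frac12\sqrt{\rho/n}$ yields $\mathcal J_1\le c\sqrt{n\rho}$. For $\rho>n$, the same bound follows from $\mathcal J_1\le n$. Replacing $U$ by $tU$ gives $\mathcal J_t\le ct\sqrt{n\rho}$.

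De Bruijn's identity reads $\frac d{dt}h(N+tUG)=\mathcal J_t/t$. Moreover, $h(N+tUG)\downarrow h(N)$ as $t\downarrow0$, by lower semicontinuity of the divergence from a Gaussian. Integration over $(0,1]$ proves (2). ∎

This already bounds the conditional divergence $J(N_1|N_2)=h(N_{1,G}|N_{2,G})-h(N_1|N_2)$ of [1], where the subscript $G$ indicates jointly Gaussian vectors with the same covariance.

**Corollary 1.** *If $(N_1,N_2)$ is log-concave in $\mathbb R^n$ and $N_1$ has dimension $k$, then*
$$J(N_1|N_2)\le\frac k2\ln\frac nk+ck.$$
*If $N_1$ and $N_2$ are uncorrelated, the same bound holds for $I(N_1;N_2)$.*

*Proof.* A block-triangular linear map whitens $(N_1,N_2)$ without changing $J$. With $\sigma^2=k/n$, inequality (2) for the signal $(\sigma G,0)$ gives
$$h(\sigma G)-h(N_1|N_2)\le h(N_1+\sigma G|N_2)-h(N_1|N_2)\le ck.$$
This is the first claim. For uncorrelated blocks, $h(N_1)\le h(N_{1,G}|N_{2,G})$, so $I(N_1;N_2)\le J(N_1|N_2)$. ∎

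## IV. Arbitrary Signals and Side Information about the Noise

Lemma 1 depends on the strong log-concavity of the signal. It says nothing about a sparse signal or about a codebook matched to the noise. The next theorem shows that Gaussian test signals, used at all amplitudes, nevertheless control every signal.

**Theorem 2 (Gaussian Test Signals Suffice).** *Let $N$ be log-concave in $\mathbb R^n$, let $C\succ0$ and $R>0$, and assume that*
$$I(G;N+tC^{1/2}G)\le Rt\quad\text{for all }t>0.$$
*Then every $S$ independent of $N$ with $C_S\preceq C$ satisfies*
$$I(S;S+N)\le cR\,\ln^2(e+n/R).$$

*Proof.* See Appendix.

*Proof of (1).* Let $C=C_S+\delta\mathbf I$. By (2), Theorem 2 applies with $R=c\sqrt{n\operatorname{tr}(C_N^{-1}C)}$. Now let $\delta\downarrow0$. ∎

The idea behind Theorem 2 is to give the receiver side information about $N$. This can only increase the information about $S$, and Ihara's bound can be applied conditionally. The side information should make the conditional noise nearly Gaussian while leaving it wide in most directions. For noise uniform on a cube, for instance, it should locate the few coordinates near the boundary accurately and the others only roughly. We construct it by an adaptive form of Eldan's stochastic localization [17]. Adaptive localizations were used for Gaussian approximation in [18].

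**Definition 1 (Probes and States).** A *probe* of precision $P\succeq0$ is an observation $P^{1/2}N+Z$, where $Z$ is a fresh standard Gaussian vector and $P$ may depend on earlier probes. After probes of total precision $T\succ0$, the conditional density $\mu$ of $N$ is proportional to $f(x)e^{\theta\cdot x-x^TTx/2}$ for some $\theta$. Let $A$ be its covariance, and set
$$K=A^{-1}-T,\qquad b=\operatorname{tr}K(K+T)^{-1},\qquad \mathcal D=\tfrac12\ln\det(2\pi eT^{-1})-h(\mu).$$

By (F1), $K\succeq0$ and $\mathcal D\ge0$. The matrix $K$ is the precision that the noise density contributes beyond that of the probes. The *deficit* $\mathcal D$ measures how far $\mu$ is from a Gaussian of precision $T$. We only use bounded numbers of probes with bounded precisions. Primes denote the state after a further probe.

**Proposition 1 (Properties of Probes).** *Let $F(\epsilon)=h(N+\epsilon^{-1/2}G)-h(N)$. In 1) and 2), expectations are conditional on the current state.*

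1. *A probe of precision $P$ satisfies*
$$\mathcal D-\mathrm E\mathcal D'\ge\tfrac12\ln\det(\mathbf I+T^{-1}P)-\tfrac12\ln\det(\mathbf I+AP)\ge0.$$
2. *If $0\prec\Theta\preceq T$ is known before the probe, then*
$$\mathrm E\operatorname{tr}K'(K'+\Theta)^{-1}\le\operatorname{tr}K(K+\Theta)^{-1}.$$
3. *If a sequence of probes always ends with $\epsilon_0\mathbf I\preceq T\preceq\epsilon\mathbf I$, where $\epsilon_0>0$, then*
$$\mathrm E\operatorname{tr}K(K+\epsilon\mathbf I)^{-1}\le2F(\epsilon),\tag{3}$$
$$\mathrm E\mathcal D\le F(\epsilon)+\tfrac12\ln(\epsilon/\epsilon_0)\,\mathrm Eb.\tag{4}$$

*Proof.* See Appendix.

The second property lets us carry a bound on the number of large eigenvalues of $K$ from one resolution to all finer ones, however the later probes are chosen.

## V. Relevant Information Loss of the PCA

Let the noise be white, $C_N=\mathbf I$. Colored noise reduces to this case if it is whitened before the PCA. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $C_S$. In the eigenbasis, the PCA keeps the first $M$ coordinates $Y_M$ of $X$ and drops the remaining ones, $Y_c$. We split $S$ and $N$ in the same way. The discarded signal energy is
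$$\mathcal E=\sum_{i>M}\nu_i.$$

**Theorem 3 (Bounds for the PCA).** *Let $N$ be log-concave with $C_N=\mathbf I$, and let $S$ be independent of $N$ with finite covariance. Let $1\le M<n$ and $k=\min(M,n-M)$. Then*
$$L_S(X\to Y_M)\le\frac k2\ln\frac nk+ck+c\sqrt{(n-M)\mathcal E}\,\ln^2\!\Big(e+\frac{n-M}{\mathcal E}\Big).$$
*The last term is zero if $\mathcal E=0$. Its logarithmic factor can be omitted if $S_c$ is Gaussian.*

*Proof.* By [1, Lemma 1], the loss equals $h(Y_c|Y_M)-h(N_c|N_M)$. Hence
$$L_S(X\to Y_M)\le h(Y_c)-h(N_c|N_M)=I(S_c;S_c+N_c)+I(N_c;N_M).$$
Marginals of log-concave densities are log-concave, so Theorem 1 bounds the first term. Corollary 1, applied to the smaller block, bounds the second. ∎

In particular, if the discarded energy and the number of outputs are both $o(n)$, then so is the relevant information loss, uniformly over all such signals and noise distributions.

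## VI. Examples

In both examples the noise has components $N_i=E_i-1$, where the $E_i$ are independent standard exponential variables.

### A. A weak white signal

Let $S=\sigma G$ with $\sigma^2\le2$. The event $\sigma G_i+E_i<0$ reveals that $G_i<0$. Therefore
$$I(S_i;X_i)\ge\Pr(\sigma G_i+E_i<0)\ln2\ge\Pr(G_i<-1)(1-e^{-\sigma})\ln2\ge\sigma/c.\tag{5}$$
Summing over $i$ gives $I(S;X)\ge\sqrt{n\rho}/c$. For $\rho\le n$, the bound (2) is thus sharp up to a constant, and (1) is sharp up to its logarithmic factor.

### B. A lower bound for all linear systems

**Proposition 2.** *Let $1\le M\le n/2$ and $0\le\mathcal E\le n$. There is a Gaussian signal with discarded energy $\mathcal E$ such that every $M\times n$ matrix $H$ satisfies*
$$L_S(X\to HX)\ge\frac M2\ln\frac nM-cM+\frac1c\sqrt{n\mathcal E}.$$

*Proof.* Form $M$ blocks of $m=\lfloor n/(2M)\rfloor\ge n/(4M)$ coordinates each. On block $j$, let every signal coordinate equal $2G_j/\sqrt m$. On the remaining $n'\ge n/2$ coordinates, use independent Gaussian signals of variance $\mathcal E/n'\le2$. Then $\nu_1=\dots=\nu_M=4$, and the discarded energy is $\mathcal E$.

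The minimum of $X$ over block $j$ equals $2G_j/\sqrt m+E/m-1$, with $E$ standard exponential. The block therefore carries information at least
$$h(2G_j/\sqrt m)-h(E/m)=\tfrac12\ln(8\pi m/e)\ge\tfrac12\ln(n/M).$$
By (5), the remaining coordinates together carry at least $\sqrt{n\mathcal E}/c$. These contributions add by independence.

Finally, replace $H$ by a matrix whose rows form an orthonormal basis of its row space. Then $HN$ is white and log-concave in at most $M$ dimensions, and $HS$ is Gaussian with energy at most $4M$. By (2), $I(S;HX)\le cM$. ∎

Both the term $\frac M2\ln\frac nM$, including its constant, and the square root of the energy in Theorem 3 are therefore necessary for linear systems. With Gaussian noise of the same covariance, the PCA would lose at most $\mathcal E/2$.

## VII. Conclusion

For log-concave noise, energy controls relevant information through a square-root law that needs no assumption on the signal beyond its covariance. This gives a guarantee for the PCA which, in the range of Proposition 2, is close to the best possible for linear systems. We have not determined whether the factor $\ln^2(e+n/\rho)$ is needed for non-Gaussian signals, and we have not optimized the constants.

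## Appendix

### A. Proof of Lemma 1

The argument follows the pattern of Maurey's property $(\tau)$ [19]. Let $\gamma$ be the density of $G$ and $p$ that of $X=N+UG$. Let $\pi_x(g)=\gamma(g)f(x-Ug)/p(x)$ be the posterior, with mean $m(x)$. For an independent copy $G'$ of $G$,
$$\mathrm E\,\mathrm{BC}(U(G-G'))=\int\Big(\mathrm E\sqrt{f(x-UG)}\Big)^2dx=\int p(x)\Big(\int\sqrt{\pi_x\gamma}\Big)^2dx.$$
By (F1), every exponential tilt of $\pi_x$ has covariance $\preceq\mathbf I$. Cauchy–Schwarz therefore gives
$$\Big(\int\sqrt{\pi_x\gamma}\Big)^2\le\int\pi_xe^{-\theta\cdot g}\int\gamma e^{\theta\cdot g}\le e^{-\theta\cdot m(x)+|\theta|^2}.$$
Taking $\theta=m(x)/2$, we obtain
$$\mathrm E\,\mathrm{BC}(\sqrt2\,UG)\le\mathrm Ee^{-|m(X)|^2/4}.\tag{6}$$

Let bars denote midpoints. Log-concavity of $f$ and the inequality $\frac12\theta\cdot z-\frac18|z|^2\le\frac12|\theta|^2$ give
$$\sqrt{p(x)\pi_x(g)e^{\theta\cdot g}\;p(x')\pi_{x'}(g')e^{-\theta\cdot g'}}\le e^{|\theta|^2/2}\gamma(\bar g)f(\bar x-U\bar g).$$
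Apply Prékopa–Leindler in $g$, then Jensen's inequality, and set $\theta=(m(x)-m(x'))/2$. The result is
$$p(\bar x)\ge\sqrt{p(x)p(x')}\;e^{|m(x)-m(x')|^2/8}.$$
Since $|m(x')|^2\le2|m(x)|^2+2|m(x)-m(x')|^2$, Prékopa–Leindler now applies to $pe^{-|m|^2/4}$, $pe^{|m|^2/8}$, and $p$. Thus
$$\mathrm Ee^{-|m(X)|^2/4}\le\big(\mathrm Ee^{|m(X)|^2/8}\big)^{-1}\le e^{-\mathrm E|m(X)|^2/8}.$$
Together with (6), this proves the lemma. ∎

### B. Proof of Lemma 2

For a convex body $\mathcal K\subset\mathbb R^d$ with the origin in its interior, let
$$\Psi(\mathcal K)=\inf_\xi\ln\int_{\mathcal K}e^{\xi\cdot x}dx.$$

**Lemma 4.** *Let $\mathcal K_0,\mathcal K_1$ be such bodies, with support functions $h_0,h_1$, and let*
$$\mathcal K_*=\{x:\ u\cdot x\le\sqrt{h_0(u)h_1(u)}\ \text{ for all }u\}.$$
*Then $2\Psi(\mathcal K_*)\ge\Psi(\mathcal K_0)+\Psi(\mathcal K_1)$.*

We prove this in Appendix F.

We also recall some standard facts. An integrable log-concave function decays exponentially, so the tilts of $f$ form a regular exponential family. Consequently, $\Lambda^*$ is smooth on the interior of the support and infinite elsewhere. For $x$ in the interior, there is a unique tilt $N_x$ with mean $x$. Its divergence from $N$ is $\Lambda^*(x)$, and its covariance $C_x$ satisfies $\nabla^2\Lambda^*(x)=C_x^{-1}$.

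Assume $\Lambda^*(s)<\infty$. Write $f=e^{-V}$ with $V$ lower semicontinuous, and let $\tilde f(x,r)=e^{-r}1\{r\ge V(x)\}$. This density on $\mathbb R^{n+1}$ has marginal $f$. Let $\mathcal K$ be the intersection of its support with a large ball. Let $Z_0$ have density $\tilde f$ conditioned on $\mathcal K$. Define $Z_1$ likewise, after first applying the tilt in $x$ that gives mean $s$.

Write $z_j=(s_j,r_j)=\mathrm EZ_j$ and $\mathcal K_j=\mathcal K-z_j$. Gibbs' inequality gives $\Psi(\mathcal K_j)\ge h(Z_j)$. Put
$$\alpha=\sqrt{1-\varepsilon^2},\qquad z_\pm=\tfrac{1\mp\varepsilon}2z_0+\tfrac{1\pm\varepsilon}2z_1.$$
Since $\alpha\sqrt{h_0h_1}\le\frac{1\mp\varepsilon}2h_0+\frac{1\pm\varepsilon}2h_1$, both sets $\alpha\mathcal K_*+z_\pm$ lie in $\mathcal K$. By Cauchy–Schwarz in $r$ and Lemma 4,
$$\begin{aligned}\mathrm{BC}(\varepsilon(s_1-s_0))&\ge\int\sqrt{\tilde f(z+z_+)\tilde f(z+z_-)}\,dz\\&\ge e^{-(r_0+r_1)/2}\int_{\alpha\mathcal K_*}e^{-r}\,dx\,dr\\&\ge\alpha^{n+1}\exp\Big(-\tfrac12\sum_{j=0}^1\big(r_j-h(Z_j)\big)\Big).\end{aligned}$$
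Here $r_j-h(Z_j)$ is the divergence of $Z_j$ from $\tilde f$. As the ball grows, these divergences tend to $0$ and $\Lambda^*(s)$, and $s_1-s_0\to s$. Continuity of $\mathrm{BC}$ and $n+1\le2n$ complete the proof. ∎

### C. Proof of Lemma 3

We adapt an idea of Eldan and Klartag [16], who used thin-shell bounds to control a log-determinant along exponential tilts. Let
$$\Phi(s)=8\Lambda^*(Ws),\qquad\Gamma=\nabla^2\Phi,\qquad\varphi=\ln\det(\mathbf I+\Gamma).$$
For $x=Ws$, the log-concave vector $\eta=W^TC_x^{-1}(N_x-x)$ has covariance $\Gamma/8$. Differentiating $C_x^{-1}$ in a direction $u$ gives $\partial_u\Gamma=-8\,\mathrm E[\eta\eta^T(\eta\cdot u)]$. With $\zeta=(\Gamma/8)^{-1/2}\eta$,
$$\partial_u\varphi=-\mathrm E\big[\zeta^T\Gamma(\mathbf I+\Gamma)^{-1}\zeta\;(\eta\cdot u)\big].$$
Cauchy–Schwarz, (F2), and $y^2/(1+y)^2\le\ln(1+y)$ yield $|\partial_u\varphi|\le\sqrt{\varphi\;u^T\Gamma u}$. Since $\nabla\Phi(0)=0$, integration along the segment from $0$ to $s$ gives
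$$\sqrt{\varphi(s)}\le\sqrt{\varphi(0)}+\tfrac12\sqrt{s\cdot\nabla\Phi(s)}.\tag{7}$$

The map $s\mapsto s+\nabla\Phi(s)$ is a diffeomorphism from the domain of $\Phi$ onto $\mathbb R^n$. Its inverse sends $g$ to the minimizer of $\Phi(s)+|s-g|^2/2$. Let $\sigma$ be the preimage of $G$. Convexity and $\Phi(0)=0$ give
$$\Phi(\sigma)\le\sigma\cdot\nabla\Phi(\sigma)\le\tfrac12(|G|^2-|\sigma|^2).$$
A change of variables and Jensen's inequality then show that
$$\mathrm Ee^{-\Phi(G)}=\mathrm Ee^{-\Phi(\sigma)+(|G|^2-|\sigma|^2)/2-\varphi(\sigma)}\ge e^{-\mathrm E\varphi(\sigma)}.$$
As a function of $G$, the vector $\nabla\Phi(\sigma)=G-\sigma$ has the bounded Jacobian $\Gamma(\mathbf I+\Gamma)^{-1}$. By Gaussian integration by parts,
$$\mathrm E\,\sigma\cdot\nabla\Phi(\sigma)\le\mathrm E\,G\cdot\nabla\Phi(\sigma)=\mathrm E\operatorname{tr}\Gamma(\mathbf I+\Gamma)^{-1}\le\min\big(n,\mathrm E\varphi(\sigma)\big).$$
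By (7), $\mathrm E\varphi(\sigma)$ is thus finite, and $\sqrt{\mathrm E\varphi(\sigma)}\le\sqrt{\varphi(0)}+\frac12\sqrt{\mathrm E\varphi(\sigma)}$. Hence
$$\mathrm E\varphi(\sigma)\le4\varphi(0)\le32\operatorname{tr}(W^TC_N^{-1}W).\qquad∎$$

### D. Proof of Proposition 1

*Property 1.* The expected decrease of $h(\mu)$ is the mutual information between the noise and the probe. It is at most $\frac12\ln\det(\mathbf I+AP)$. The second inequality follows from $A\preceq T^{-1}$.

*Property 2.* Reveal the probe continuously through Brownian noise, so that $T_t=T+tP$. The covariance equation of stochastic localization [17], [15, Sec. 2] is
$$dA=\sum_lH_l\,dB_l-APA\,dt,$$
with symmetric matrices $H_l$ and independent Brownian motions $B_l$. Put $Y_l=-A^{-1}H_lA^{-1}$. Itô's formula gives
$$dK=\sum_lY_l\,dB_l+\sum_lY_lAY_l\,dt.$$
A second application shows that $Z=(K+\Theta)^{-1}$ has drift
$$\sum_lZY_l(Z-A)Y_lZ.$$
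This is positive semidefinite, because $\Theta\preceq T_t$ implies $Z\succeq A$. Hence $\operatorname{tr}K(K+\Theta)^{-1}=n-\operatorname{tr}\Theta Z$ is a bounded local supermartingale, and thus a supermartingale.

*Property 3.* Complete the sequence with a probe of precision $\epsilon\mathbf I-T$. The posterior then depends only on
$$\theta=\epsilon N+\sum_lP_l^{1/2}Z_l,$$
where $P_l$ and $Z_l$ are the precisions and noise vectors of the probes. Given $N$, the partial products of $\exp(\mathrm i\,\xi\cdot P_l^{1/2}Z_l+\frac12\xi^TP_l\xi)$ form a bounded martingale. Since $\sum_lP_l=\epsilon\mathbf I$, the sum in $\theta$ is Gaussian with covariance $\epsilon\mathbf I$ and independent of $N$. The expected deficit after completion is therefore
$$h(\epsilon^{-1/2}G)-h(N|N+\epsilon^{-1/2}G)=F(\epsilon).\tag{8}$$

Given the state before completion, the best linear estimate of $N$ from the last probe has error covariance $(A^{-1}+\epsilon\mathbf I-T)^{-1}=(K+\epsilon\mathbf I)^{-1}$. The Gaussian entropy bound and (8) give
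$$\mathrm E\ln\det(\mathbf I+K/\epsilon)\le2F(\epsilon),$$
which implies (3).

For (4), continue instead with total precision $tT$, for $1\le t\le\epsilon/\epsilon_0$. The I-MMSE identity $\frac d{dt}\mathrm Eh(\mu_t)=-\frac12\mathrm E\operatorname{tr}(TA_t)$ gives
$$\frac d{dt}\mathrm E\mathcal D_t=-\frac{\mathrm Eb_t}{2t}.$$
By Property 2, $\mathrm Eb_t\le\mathrm E\operatorname{tr}K_t(K_t+T)^{-1}\le\mathrm Eb$. The final precision is $\succeq\epsilon\mathbf I$, so the continuation is equivalent to the completion above followed by one more probe. By (8) and Property 1, its final expected deficit is at most $F(\epsilon)$. Integration in $t$ proves (4). ∎

### E. Proof of Theorem 2

After a linear change of coordinates, $C=\mathbf I$ and $F(\epsilon)\le R/\sqrt\epsilon$. Any collection $\mathcal O$ of probes is independent of $S$, also jointly with $N$. Given $\mathcal O$, the covariance of $X$ is $\preceq T^{-1}+\mathbf I$. Thus
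$$I(S;X)\le I(S;X|\mathcal O)\le\mathrm E\big[\tfrac12\ln\det\big(2\pi e(T^{-1}+\mathbf I)\big)-h(\mu)\big]\le\mathrm E\mathcal D+\tfrac12\mathrm E\operatorname{tr}T.\tag{9}$$

Let $\lambda=6\ln(e+n/R)$. If $R/n>1/\lambda$, a single probe of precision $\mathbf I$ gives $I(S;X)\le R+n/2\le\lambda R$. Otherwise, set
$$\epsilon_j=4^j(R/n)^2,$$
and let $m\ge0$ be the largest integer with $\sqrt{\epsilon_m}\le1/\lambda$. Then $\sqrt{\epsilon_m}>1/(2\lambda)$ and $4m\le4\log_2(n/R)\le\lambda$.

*Step 1: The probes.* Stage $0$ is one probe of precision $\epsilon_0\mathbf I$. In stage $j=1,\dots,m$, put $\delta_j=1/(\lambda^2\epsilon_j)$ and repeat the following rule.

> Let $\Pi$ be the spectral projection of the current $T$ onto its eigenvalues $\le\epsilon_j/2$, and let $\Delta=T^{-1}-A\succeq0$. If $\Pi\Delta\Pi\preceq\delta_j\mathbf I$, end the stage. Otherwise, probe with precision $\epsilon_0uu^T$, where $u$ is a leading unit eigenvector of $\Pi\Delta\Pi$.

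Since $u$ lies in the range of $\Pi$ and $\epsilon_0\le\epsilon_j/2$, the bound $T\preceq\epsilon_j\mathbf I$ is preserved. The stage therefore ends after at most $n4^j$ probes. From now on, the index $j$ on a state variable refers to the end of stage $j$.

*Step 2: Bounding $b_j$.* We show by induction that
$$\beta_j:=\sqrt{\epsilon_j}\,\mathrm Eb_j\le10R.\tag{10}$$
For $j=0$, this follows from (3). At the end of stage $j\ge1$ we have $b=\operatorname{tr}T\Delta$ and
$$T\Delta T=K-K(K+T)^{-1}K\preceq\epsilon_jK(K+\epsilon_j\mathbf I)^{-1}\preceq\min(K,\epsilon_j),$$
where the minimum acts on eigenvalues. Since $T\succeq\epsilon_j/2$ on the range of $\mathbf I-\Pi$,
$$\operatorname{tr}(\mathbf I-\Pi)T\Delta\le\frac2{\epsilon_j}\operatorname{tr}T\Delta T\le2\operatorname{tr}K(K+\epsilon_j\mathbf I)^{-1}.\tag{11}$$
On the range of $\Pi$ we use the stopping rule. With $\|\cdot\|_1$ the trace norm,
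$$\operatorname{tr}\Pi T\Delta\le\|T\Delta^{1/2}\|_1\,\|\Delta^{1/2}\Pi\|_{\mathrm{op}}\le\sqrt{\delta_j}\,\operatorname{tr}\min(K,\epsilon_j)^{1/2}.\tag{12}$$
Because $\sqrt{\epsilon_{i+1}}-\sqrt{\epsilon_i}=\sqrt{\epsilon_i}$, every $y\ge0$ satisfies
$$\sqrt{\min(y,\epsilon_j)}\le\sqrt{\epsilon_0}+2\sum_{i<j}\sqrt{\epsilon_i}\,\frac y{y+\epsilon_i}.$$
Moreover, $T_i\preceq\epsilon_i\mathbf I$ and Property 2 with $\Theta=T_i$ give
$$\mathrm E\operatorname{tr}K_j(K_j+\epsilon_i\mathbf I)^{-1}\le\mathrm E\operatorname{tr}K_j(K_j+T_i)^{-1}\le\mathrm Eb_i.$$
Insert these two bounds in (12), apply (3) to (11), and use $n\sqrt{\epsilon_0}=R$. We obtain
$$\beta_j\le4R+\frac1\lambda\Big(R+2\sum_{i<j}\beta_i\Big)\le5R+\frac{20mR}\lambda\le10R.$$
This proves (10). By (4), it follows that
$$\mathrm E\mathcal D_j\le\frac{(7j+1)R}{\sqrt{\epsilon_j}}.\tag{13}$$

*Step 3: Bounding the precision spent.* Each probe of stage $j\ge1$ increases $\operatorname{tr}T$ by $\epsilon_0$. Since $\epsilon_0u^TT^{-1}u\le1$, Property 1 shows that it decreases the expected deficit by at least
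$$\frac12\ln\frac{1+\epsilon_0u^TT^{-1}u}{1+\epsilon_0u^TAu}\ge\frac{\epsilon_0}4u^T\Delta u\ge\frac{\epsilon_0\delta_j}4.$$
The deficit is non-negative, so (13) gives
$$\mathrm E\operatorname{tr}(T_j-T_{j-1})\le\frac4{\delta_j}\mathrm E\mathcal D_{j-1}\le56\,m\lambda^2R\sqrt{\epsilon_j}.$$
Summing over $j$, we get $\mathrm E\operatorname{tr}T_m\le R+112\,m\lambda R$. By (13), $\mathrm E\mathcal D_m\le2(7m+1)\lambda R$. Since $m\le\lambda/4$, inequality (9) yields $I(S;X)\le c\lambda^2R$. ∎

### F. Proof of Lemma 4

For symmetric bodies, Lemma 4 is the logarithmic Brunn–Minkowski inequality of [10]. The method below, including the tensor estimate in moment coordinates, is that of [10]. See [11] for another treatment and [12] for work on centered bodies. We claim no novelty for this step and give the argument in the non-symmetric form we need.

*Step 1: Moment coordinates.* In this appendix, $\mathrm E$ refers to a centered probability density $e^{-V}$ on $\mathbb R^d$. Assume first that $V$ is smooth and $\nabla^2V\succeq\kappa\mathbf I$ for some $\kappa>0$.

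There is a convex $\psi$ such that $\nabla\psi$ pushes $e^{-\psi}$ forward to $e^{-V}$ [21]. It satisfies $\nabla^2\psi\preceq\mathbf I/\kappa$ [22], [23]. By the regularity of optimal transport between positive densities on $\mathbb R^d$ [24], $\nabla\psi$ is a smooth diffeomorphism. Let $\phi$ be the Legendre transform of $\psi$, and let $\tau=(\nabla^2\phi)^{-1}\preceq\mathbf I/\kappa$.

In Steps 1 and 2, subscripts on functions denote derivatives and repeated indices are summed. Let $\delta_j=\partial_j-V_j$, which is the adjoint of $-\partial_j$. Differentiating the transport equation $V=x\cdot\nabla\phi-\phi-\ln\det\nabla^2\phi$ gives $\delta_j\tau^{ij}=-x^i$. For $w\in C_c^\infty$, define
$$\mathcal Aw=x\cdot\nabla w-\tau^{ij}w_{ij},\quad W=\tau\nabla^2w,\quad B=W\tau,\quad v=\tau\nabla(\mathcal Aw-w),\quad g=(\mathcal A^2-\mathcal A)w.$$
Direct differentiation gives $v^i=-\delta_jB^{ij}$ and $g=-\delta_iv^i$. Hence every smooth $u$ satisfies
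$$\mathrm E[ug]=\mathrm E[\nabla u\cdot v]=\mathrm E\operatorname{tr}(\nabla^2u\,B).\tag{14}$$

The functions $g$ are dense in the $L^2$-orthogonal complement of the affine functions. To see this, note that $\mathcal A$ is the weighted Laplacian of the metric $\nabla^2\phi\succeq\kappa\mathbf I$, which is complete. On a complete manifold, $C_c^\infty$ is a core for every power of such an operator [25]. A function orthogonal to all $g$ thus lies in the kernel of $\mathcal A^2-\mathcal A$, and it is an $L^2$-limit of test functions $w$ with $g\to0$. By (14), $\mathrm E\operatorname{tr}W^2=\mathrm E[wg]\to0$. Its distributional Hessian therefore vanishes.

*Step 2: The tensor estimate.* We claim that
$$\mathrm E[v^T\nabla^2V\,v]+\mathcal H\le\mathrm Eg^2,\qquad\text{where }\ \mathcal H=\mathrm E\operatorname{tr}(\nabla^2V\,B\tau^{-1}B).\tag{15}$$
For vector fields $a,b$ with $a$ compactly supported, integration by parts gives
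$$-\mathrm E[a^k\partial_k\delta_jb^j]=\mathrm E[V_{jk}a^kb^j+\partial_ja^k\,\partial_kb^j].$$
Let $Q^i{}_k=\partial_kv^i$. Take $(a^k,b^j)$ equal to $(v^k,v^j)$, then $(W^k{}_i,B^{ij})$, then $((W^2)^k{}_i,\tau^{ij})$, summing over $i$. This gives
$$\begin{aligned}\mathrm Eg^2&=\mathrm E[v^T\nabla^2V\,v]+\mathrm E\operatorname{tr}Q^2,\\\mathrm E\operatorname{tr}WQ&=\mathcal H+\mathrm E[\partial_jW^k{}_i\,\partial_kB^{ij}],\\\mathrm E\operatorname{tr}W^2&=\mathcal H+\mathrm E[\partial_j(W^2)^k{}_i\,\partial_k\tau^{ij}].\end{aligned}$$
Both $\tau^{-1}Q$ and $\tau^{-1}W$ are symmetric, so $\operatorname{tr}(Q-W)^2\ge0$. Therefore $\mathrm E\operatorname{tr}Q^2\ge\mathcal H+\mathrm E\Omega$, with
$$\Omega=2\,\partial_jW^k{}_i\,\partial_kB^{ij}-\partial_j(W^2)^k{}_i\,\partial_k\tau^{ij}.$$
This expression is invariant under linear changes of coordinates. At a given point, choose them so that $\tau=\mathbf I$ and $\nabla^2w=\operatorname{diag}(\omega_i)$. Then
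$$\Omega=\sum_{i,j,k}(w_{ijk}-\omega_i\phi_{ijk})\big(2w_{ijk}-(\omega_i+2\omega_j-\omega_k)\phi_{ijk}\big).$$
The part containing $\omega_j-\omega_k$ cancels by symmetry in $j,k$. Symmetrizing the rest in $i,j$ gives
$$\Omega=\frac12\sum_{i,j,k}\big(2w_{ijk}-(\omega_i+\omega_j)\phi_{ijk}\big)^2\ge0,$$
which proves (15).

*Step 3: A variance bound.* Let $q\ge3$ and $p_l(x)=(a_l\cdot x)_+^q$, where finitely many nonzero vectors $a_l$ positively span $\mathbb R^d$. Let $V$ be $\sum_lp_l$ plus an affine function, with $e^{-V}$ a centered probability density. We claim that for all real $\alpha_l$,
$$\min_{\ell\text{ affine}}\mathrm E\Big(\sum_l\alpha_lp_l-\ell\Big)^2\le\sum_l\alpha_l^2\,\mathrm Ep_l.\tag{16}$$

Mollify the $p_l$, add $\kappa|x|^2/2$ to $V$, and renormalize. Steps 1 and 2 then apply about the new mean $\bar x$. The inequality $\nabla p_l\nabla p_l^T\preceq\frac q{q-1}p_l\nabla^2p_l$ survives mollification, by Cauchy–Schwarz. The two identities in (14) give
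$$(\mathrm E[p_lg])^2\le\tfrac q{q-1}\,\mathrm Ep_l\;\mathrm E[v^T\nabla^2p_l\,v],$$
$$(\mathrm E[p_lg])^2\le\mathrm E[(x-\bar x)\cdot\nabla p_l]\;\mathrm E\operatorname{tr}(\nabla^2p_l\,B\tau^{-1}B).$$
The second line uses $\mathrm E\operatorname{tr}(\tau\nabla^2p_l)=\mathrm E[(x-\bar x)\cdot\nabla p_l]$. This integration by parts is valid because $\tau$ is bounded and $p_l$ grows polynomially. By (15),
$$\sum_l\chi_l(\mathrm E[p_lg])^2\le\mathrm Eg^2,\qquad\chi_l=\frac{q-1}{q\,\mathrm Ep_l}+\frac1{\mathrm E[(x-\bar x)\cdot\nabla p_l]}.$$
By Cauchy–Schwarz and the density of the functions $g$, the left side of (16) for the regularized data is at most $\sum_l\alpha_l^2/\chi_l$. As the regularization is removed, all moments converge and $\bar x\to0$. Since $x\cdot\nabla p_l=qp_l$, we have $\chi_l\to1/\mathrm Ep_l$, which proves (16).

*Step 4: Concavity.* Take unit vectors $u_1,\dots,u_r$ that positively span $\mathbb R^d$. Put $a_l=u_l/h_0(u_l)$ and $\alpha_l=q\ln(h_1(u_l)/h_0(u_l))$, and define
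$$\Psi_q(t)=\min_\xi\ln\int\exp\Big(\xi\cdot x-\sum_le^{-t\alpha_l}p_l(x)\Big)dx.$$
At the minimizer, the normalized integrand is centered. Implicit differentiation shows that $\Psi_q''(t)$ is the left side of (16) minus its right side, for the functions $e^{-t\alpha_l}p_l$. Hence $\Psi_q$ is concave.

For $j\in\{0,1\}$ and $0<y<1$, restricting the integral to $y\mathcal K_j$ gives
$$\Psi_q(j)\ge\Psi(\mathcal K_j)+d\ln y-ry^q.$$
Use concavity at $t=1/2$, then let $q\to\infty$ and $y\to1$. For every fixed $\xi$, we obtain
$$2\ln\int_{\mathcal P}e^{\xi\cdot x}dx\ge\Psi(\mathcal K_0)+\Psi(\mathcal K_1),\qquad\mathcal P=\bigcap_l\big\{x:\ u_l\cdot x\le\sqrt{h_0(u_l)h_1(u_l)}\big\}.$$
As the directions increase to a dense set, $\mathcal P$ decreases to $\mathcal K_*$. Taking the infimum over $\xi$ completes the proof. ∎
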